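# Event-Triggered Active Disturbance Rejection Control with an Order-Optimal Competitive Ratio for Uncertain Random Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, event-triggered active disturbance rejection control (ADRC) is compared with a clairvoyant controller, which knows the plant and the whole future of the noise. The plants are lower triangular systems of known order $n$ with unknown, globally Lipschitz random nonlinearities. Inputs are piecewise constant, and the cost is the integrated squared output plus a price $\lambda$ per transmission. An output-feedback scheme is designed that uses only $n$ and $\lambda$. On every sample path and fixed horizon, its cost exceeds the clairvoyant cost by a factor $O(\ln(1/\lambda)/\ln\ln(1/\lambda))$ as $\lambda\to0$. No causal controller has a smaller worst-case order, even for a known chain of integrators. For matched disturbances and small $\lambda$, the ratio of expected costs is bounded by a constant depending only on $n$ in two cases. The first is the long-run average cost under nonconstant stationary Gaussian noise of arbitrary unknown spectrum. The second is the finite-horizon cost under square-integrable Itô disturbances whose diffusion coefficient is continuous and not identically zero. In both cases the optimal cost is determined up to such constants.

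## 1. Introduction

A controller that must work despite unknown dynamics and disturbances can either dominate them or estimate and cancel them. Active disturbance rejection control (ADRC), introduced by Han [1], takes the second route. The uncertainties are merged into one total disturbance, an extended state observer (ESO) reconstructs it from the output, and the input cancels the estimate. Convergence results such as [2] show that the estimation error vanishes as the observer gain grows.

Over a network, a large gain is paid for in messages. Event-triggering mechanisms (ETMs) have therefore been combined with ESO and ADRC, first for deterministic plants [3,4] and then for plants driven by bounded and colored noise [5,6]. The starting point of this paper is the work of Wu, Deng, Zeng, Zhou and Li [6]. For observer gain $r$, they obtain a mean square bound $O(1/r)$ on the state, using dwell times of orders $r^{-(2n+3/2)}$ and $r^{-(2n+5)/3}$. Their only bounds on the transmission rates are the reciprocals of these dwell times, and they ask how their communication efficiency compares with that of periodic event-triggered designs. Behind this lies a more basic question. What is the best trade-off between accuracy and communication over all mechanisms, and can it be approached without knowing the plant or the noise?

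Optimality results in event-triggered control typically assume a known model and a known noise law [7–9]. Model-free designs, such as the recent funnel controller for first-order systems in [10], guarantee accuracy and exclude Zeno behavior, but are not compared with the best possible number of updates. The closest comparison of that kind is due to Yi and Zhang [11]. They obtain logarithmic competitive ratios for keeping a remote copy of a directly observed signal within a tolerance, including a version with linear predictions. Their problem has no plant and no feedback. For an integrator chain with Brownian disturbance, the offline problem is one of free-knot spline approximation, whose order was found in [12]. Small-cost lower bounds for the causal tracking of Itô processes appear in [13].

For ADRC, the comparison is harder. The total disturbance depends on the state, so two controllers do not face the same signal. Only the output is measured. Moreover, the appropriate observer gain depends on the unknown roughness of the noise and changes along the path.

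This paper makes the comparison for lower triangular, globally Lipschitz systems, a class containing that of [6]. The cost is the integrated squared output plus a price $\lambda$ per transmission. The contributions are the following.

a) An event-triggered ADRC with no observer gain to tune is designed. On every path and fixed horizon, it is within a factor $O(\ln(1/\lambda)/\ln\ln(1/\lambda))$ of the best piecewise constant input chosen in hindsight.

b) This order is shown to be optimal among all causal controllers, including randomized ones that know the model and observe the disturbance directly.

c) For matched stationary noise of bounded kurtosis and small $\lambda$, the same scheme is within a constant factor of the clairvoyant expected average cost. The factor does not depend on the spectrum, and a spectral formula for the order of the cost is given.

d) For matched Itô disturbances with continuous, not identically zero diffusion coefficient, the asymptotic ratio of expected costs is bounded in terms of $n$ alone. This covers the nonlinear couplings of bounded and colored noise in [6], whenever their diffusion does not vanish identically.

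The components of the design are classical: integral triggering [14], the rule of acting once the accumulated loss equals the price of a message [15], limited-memory least squares [16], and deadbeat control. Counting intervals by integrating a reciprocal local scale is familiar from adaptive approximation [17]. The main new step is Lemma 3.1, which links the inter-execution times of the nonlinear closed loop to the error of an arbitrary competitor.

Section 2 states the problem. Section 3 contains the design and the main results, which are proved in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Problem formulation and preliminaries

The symbols $c,C$ denote positive constants that depend only on $n$ and may change from line to line. Numbered constants are fixed. A constant $M$ may also depend on the plant and the horizon, but not on $\lambda$. We write $\bar x_i=(x_1,\dots,x_i)$, $|\Delta|$ for the length of an interval, $\mathbb I$ for an indicator, and $\mathcal P_n$ for the polynomials of degree at most $n$.

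The plant is

$$
\begin{cases}
\dot x_i=x_{i+1}+f_i(t,\bar x_i), & i=1,\dots,n-1,\\
\dot x_n=u+f_n(t,x),\\
y=x_1,
\end{cases}\tag{1}
$$

with a deterministic unknown initial state. All the $f_i$ are unknown, random and jointly measurable. The systems of [6] correspond to

$$
f_i=g_i(\bar x_i)\quad(i<n),\qquad f_n=g_n(x)+f(t,x,w_1(t),w_2(t)),\tag{2}
$$

where $w_1=\psi(t,B_1(t))$ is a bounded function of time and a Brownian motion, and $w_2$ is an Ornstein–Uhlenbeck process. The $g_i$ are known in [6], but need not be known here.

An *input* is a right-continuous, piecewise constant function with finitely many switches on bounded intervals. Let $N_T(u)$ be one plus the number of switches in $(0,T]$. For a price $\lambda>0$, define

$$
\mathcal J_T(u)=\int_0^Ty^2\,dt+\lambda N_T(u),\qquad J_T^*=\inf_u\mathcal J_T(u).\tag{3}
$$

The infimum is taken separately on each sample path. Thus $J_T^*$ is the cost of a *clairvoyant* controller, which knows the plant, the initial state and the future noise, and pays nothing for sensing. It is a lower bound for every periodic, self-triggered, event-triggered or periodic event-triggered scheme with a zero-order hold.

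For a compact interval $\Delta$, define the *holding error*

$$
H(\Delta)=\inf\int_\Delta (x_1^*)^2\,dt,\tag{4}
$$

where $x^*$ ranges over all solutions of (1) on $\Delta$ with a constant input and an arbitrary initial state. Restricting solutions shows that $H$ is monotone under inclusion.

Each input $u$ defines a measure $\nu$, equal to $y^2dt$ plus a mass $\lambda$ at each switch. On any interval the input either switches or is constant. Hence

$$
\nu(\operatorname{int}\Delta)\ge\min\{\lambda,H(\Delta)\},\qquad \nu((0,T))\le\mathcal J_T(u).\tag{5}
$$

## 3. Event-triggered ADRC design and main results

Let $\theta\in(0,1/n]$ be the constant, depending only on $n$, that is fixed in Lemma 4.2. Set $t_0=0$, $\tau_0=0$, and $u=0$ on $[0,t_1)$. The execution times are generated by the ETM

$$
t_{k+1}=\inf\Big\{t>t_k:\int_{t_k}^ty^2\,ds=\lambda\Big\},\qquad h_k=t_{k+1}-t_k,\tag{6}
$$

with $\inf\emptyset=\infty$. At time $t_k$, $k\ge1$, define

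$$
a_k=\begin{cases}h_{k-1}-\tau_{k-1},&h_{k-1}\ge2\tau_{k-1},\\ h_{k-1},&\text{otherwise},\end{cases}
\qquad \tau_k=n\theta a_k,\tag{7}
$$

and the window $W_k=[t_k-a_k,t_k]$. Note that $h_{k-1}/2\le a_k\le h_{k-1}$.

The event-triggered ESO selects, among the solutions on $W_k$ of

$$
\dot{\hat x}_i=\hat x_{i+1}\quad(i<n),\qquad \dot{\hat x}_n=\hat x_{n+1}+u,\qquad \dot{\hat x}_{n+1}=0,\tag{8}
$$

the one that minimizes $\int_{W_k}(y-\hat x_1)^2dt$. The candidates $\hat x_1$ form a translate of $\mathcal P_n$, so the minimizer is unique.

Until $t_{k+1}$, the controller applies

$$
u(t)=\begin{cases}
-\hat x_{n+1}+v_{k,j},&t-t_k\in[(j-1)\theta a_k,\,j\theta a_k),\quad j=1,\dots,n,\\
-\hat x_{n+1},&t\ge t_k+\tau_k.
\end{cases}\tag{9}
$$

Here $v_{k,1},\dots,v_{k,n}$ are the numbers that steer $(\hat x_1,\dots,\hat x_n)$ in (8) to zero at time $t_k+\tau_k$. They exist and are unique because the sampled integrator chain is controllable.

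The scheme is charged for both channels. Let $S_T$ be the number of execution times in $(0,T]$, each of which is one sensor transmission. The cost of the scheme is $J_T=\mathcal J_T(u)+\lambda S_T$. By (6) and (9),

$$
J_T^*\le J_T\le(n+3)\lambda(S_T+1).\tag{10}
$$

**Remark 3.1.** The sensor sends the $n+1$ moments $\int_{W_k}(t_k-t)^jy\,dt$, $0\le j\le n$. Both possible left endpoints of $W_k$ are known at time $t_{k-1}$, so two resettable integrator chains compute these moments. The sensor needs neither derivatives of $y$ nor knowledge of $u$. The role of the observer gain is played by $1/a_k$, which is set by the events themselves.

The following assumptions are used. The pathwise results need only the first.

**Assumption (A1).** There is a constant $L\ge0$, unknown to the controller, such that on every path each $f_i(\cdot,0)$ is locally integrable and

$$
|f_i(t,\bar x_i)-f_i(t,\bar x_i')|\le\sum_{j=1}^iL^{i-j+1}|x_j-x_j'|.
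$$

The disturbance is called *matched* if $f_i(t,0)=0$ for $i<n$. In that case we write $d(t)=f_n(t,0)$.

**Assumption (A2).** The disturbance is matched. The process $d$ is wide-sense stationary and mean square continuous, and its spectral measure $\mu$ is not concentrated at zero. For some $\kappa\ge1$, every finite linear combination $X$ of increments of $d$ satisfies $\mathbb EX^4\le\kappa(\mathbb EX^2)^2$.

**Assumption (A3).** The disturbance is matched, and

$$
d(t)=d(0)+\int_0^t\alpha\,ds+\int_0^t\sigma\,dB
$$

is an Itô process driven by a finite-dimensional Brownian motion $B$. The row vector $\sigma$ has continuous paths, $\mathbb E|d(0)|<\infty$, and $\mathbb E\sup_{[0,T]}(\alpha^2+|\sigma|^2)<\infty$.

**Remark 3.2.** Assumption (A1) is the usual global Lipschitz condition, written so that $L$ has the dimension of a frequency. The moment bound in (A2) holds with $\kappa=3$ for Gaussian noise. By hypercontractivity [18, Chapter 5], it holds with $\kappa=9^p$ for polynomials of degree $p$ in stationary Gaussian noise. The hypotheses of [6] imply (A1) and (A3) for system (2): Itô's formula gives a bounded continuous $\sigma$ and $|\alpha|\le M(1+|w_2|)$.

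The next lemma says that inter-execution times grow quickly unless every constant input incurs a substantial error.

**Lemma 3.1.** Suppose that (A1) holds. There are constants $c_0,c_1\in(0,1]$ and $C_1\ge1$, with $C_1c_1\le c_0$, such that the following hold for every $k\ge1$ with $t_{k+1}<\infty$.

(i) If $L(h_{k-1}+h_k)\le c_0$, then

$$
\Big(1+\frac{h_k}{h_{k-1}}\Big)^{-(2n+1)}\le C\Big(\frac{H([t_{k-1},t_{k+1}])}{\lambda}+L^2h_{k-1}^2\Big).\tag{11}
$$

(ii) If $h_k<2h_{k-1}$ and $Lh_k\le c_1$, then there is an interval $\Delta$ such that

$$
[t_k,t_{k+1}]\subset\Delta\subset[t_{k-1},t_{k+1}],\qquad|\Delta|\le C_1h_k,\qquad H(\Delta)\ge c_1\lambda.
$$

For a horizon $T>0$, set

$$
\Theta=16+LT+\lambda^{-1/2}\sum_{i=1}^nT^{i-1/2}\Big(|x_i(0)|+\int_0^T|f_i(t,0)|\,dt\Big).\tag{12}
$$

**Theorem 3.1 (every path).** Suppose that (A1) holds. For every $\lambda>0$, every initial state and every sample path, the closed loop (1), (6)–(9) has a unique global solution without Zeno behavior. For every $T>0$, one has $h_k\ge cT\Theta^{-2}$ whenever $t_{k+1}\le T$, and

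$$
J_T\le C\,\frac{\ln\Theta}{\ln\ln\Theta}\,\big(J_T^*+\lambda LT\big).\tag{13}
$$

Since $J_T^*\ge\lambda$, the ratio $J_T/J_T^*$ is at most $C(1+LT)\ln\Theta/\ln\ln\Theta$.

To see that this order is optimal, consider the plant $y^{(n)}=d+u$ with $x(0)=0$, $T=1$ and $|d|\le1$. Here $L=0$ and $\Theta\le16+\lambda^{-1/2}$. Call a controller *causal* if its input on $[0,t]$ is determined by $d|_{[0,t]}$ and an independent random seed.

**Theorem 3.2 (the price of causality).** For this plant, let $\lambda$ be sufficiently small in terms of $n$, and let $1\le Q\le\lambda^{-1/(4n+6)}$ be an integer. For every causal controller there is a smooth deterministic disturbance with $|d|\le1$ such that

$$
J_1^*\le2Q\lambda,\qquad \mathbb E\,\mathcal J_1(u)\ge cQ\lambda\,\frac{\ln(1/\lambda)}{\ln\ln(1/\lambda)}.
$$

The freedom in $Q$ shows that the loss is multiplicative and is not merely a start-up cost.

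For the random disturbances in (A2) and (A3), the unbounded factor disappears. Under (A2), define

$$
V(r)=\int_{\mathbb R}\frac{\xi^2}{(r^2+\xi^2)^{n+1}}\,\mu(d\xi).\tag{14}
$$

This is the variance of $d$ filtered by $s/(s+r)^{n+1}$, that is, of the output of an ideal loop with integral action and bandwidth $r$. The function $V$ is positive, continuous and decreasing. Hence $V(r)=\lambda r$ has a unique root $r_\lambda$, and $r_\lambda\to\infty$ as $\lambda\to0$.

**Theorem 3.3 (stationary noise of any color).** Suppose that (A1) and (A2) hold. There is $\lambda_*>0$, depending only on $n$, $L$ and $\mu$, such that for all $\lambda<\lambda_*$,

$$
\frac c\kappa\,\lambda r_\lambda\le\liminf_{T\to\infty}\frac{\mathbb EJ_T^*}{T}\le\limsup_{T\to\infty}\frac{\mathbb EJ_T}{T}\le C\sqrt\kappa\,\lambda r_\lambda.\tag{15}
$$

If $L=0$, one may take $\lambda_*=\infty$.

For comparison with periodic control, let $J_T^{\rm per}(h)$ be $\lambda T/h$ plus the pathwise infimum of $\int_0^Ty^2dt$ over inputs that switch only at multiples of $h$.

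**Theorem 3.4 (Itô disturbances).** Fix $T>0$ and suppose that (A1) and (A3) hold. Put

$$
r=\lambda^{-1/(2n+2)},\qquad \Sigma=\mathbb E\int_0^T|\sigma(t)|^{1/(n+1)}dt.
$$

(i) The costs satisfy

$$
c\Sigma\le\liminf_{\lambda\to0}\frac{\mathbb EJ_T^*}{\lambda r}\le\limsup_{\lambda\to0}\frac{\mathbb EJ_T}{\lambda r}\le C\Sigma.\tag{16}
$$

In particular, if $\Sigma>0$, then $\limsup_{\lambda\to0}\mathbb EJ_T/\mathbb EJ_T^*\le C$.

(ii) For all sufficiently small $\lambda$, all $t\in[1/r,T]$ and $1\le i\le n$, the closed-loop state satisfies $\mathbb E|x_i(t)|^2\le Mr^{-(2n+3-2i)}$.

(iii) Periodic control satisfies

$$
\liminf_{\lambda\to0}\ \inf_{h>0}\frac{\mathbb EJ_T^{\rm per}(h)}{\lambda r}\ge cT\Big(\frac1T\,\mathbb E\int_0^T|\sigma|^2dt\Big)^{1/(2n+2)}.
$$

**Remark 3.3.** The same controller appears in Theorems 3.1, 3.3 and 3.4. It is not told which assumption holds. Parts (i) and (iii) of Theorem 3.4 show that intermittency favors event triggering. If $|\sigma|$ is of order one on a fraction $p$ of the horizon and vanishes elsewhere, periodic control costs more by a factor of order at least $p^{-(2n+1)/(2n+2)}$.

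## 4. Proofs of the main results

We first introduce a scaling. Suppose that $e=(e_1,\dots,e_{n+1})$ satisfies

$$
\begin{gathered}
\dot e_i=e_{i+1}+\phi_i\quad(i<n),\qquad \dot e_n=e_{n+1}+v+\phi_n,\qquad\dot e_{n+1}=0,\\
|\phi_i|\le\sum_{j\le i}L^{i-j+1}|e_j|.
\end{gathered}\tag{17}
$$

*Scaling at* $(t_*,a)$ means setting $t=t_*+as$ and

$$
Z_i(s)=\frac{a^{i-1/2}e_i(t)}{\sqrt\lambda},\qquad U(s)=\frac{a^{n+1/2}v(t)}{\sqrt\lambda},\qquad Y(s)=\frac{a^{1/2}y(t)}{\sqrt\lambda}.
$$

Then $\int Y^2ds=\lambda^{-1}\int y^2dt$ over corresponding intervals, and

$$
Z'=AZ+\mathbf bU+F,\qquad |F_i|\le\sum_{j\le i}(La)^{i-j+1}|Z_j|\quad(i\le n),\qquad F_{n+1}=0.\tag{18}
$$

Here $A$ is the upper shift matrix and $\mathbf b$ is the $n$th unit vector of $\mathbb R^{n+1}$. A solution with $F=0$ is called *nominal*. We write $\|\cdot\|_-$ for the norm of $L^2[-1,0]$.

**Lemma 4.1.** There is $c_0\in(0,1]$ with the following property. Let $La\le c_0$, let $Z$ solve (18) on $[-1,0]$, and let $\bar Z$ be the nominal solution with the same $U$ and with $\bar Z(0)=Z(0)$. Then

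$$
\|Z(0)\|\le C(\|Z_1\|_-+\|U\|_-),\qquad \|Z_1-\bar Z_1\|_-\le CLa\,(\|Z(0)\|+\|U\|_-).\tag{19}
$$

**Proof.** For $La\le1$ we have $\|F\|\le CLa\|Z\|$. Gronwall's inequality gives $\sup\|Z\|\le C(\|Z(0)\|+\|U\|_-)$, and variation of constants gives the second estimate. Moreover,

$$
\bar Z_1(s)=\sum_{i=1}^{n+1}Z_i(0)\frac{s^{i-1}}{(i-1)!}+\int_0^s\frac{(s-s')^{n-1}}{(n-1)!}U(s')\,ds'.\tag{20}
$$

The integral is bounded by $\|U\|_-$. Equivalence of norms on $\mathcal P_n$ therefore gives $\|Z(0)\|\le C(\|\bar Z_1\|_-+\|U\|_-)$. Insert the second estimate and absorb the term $CLa\|Z(0)\|$ by taking $c_0$ small. ∎

At an execution time $t_k$, we always take $v=u-u(t_k^-)$. Continue $\hat x$ to all $t\ge t_k$ using (8) and the planned input (9). Then $(\hat x_1,\dots,\hat x_n,\hat x_{n+1}+u(t_k^-))$ satisfies (17) with $\phi=0$. Denote its scaling at $(t_k,a_k)$ by $\hat Z$.

**Lemma 4.2.** There is $\theta\in(0,1/n]$, depending only on $n$, such that the following hold for every $k\ge1$, in the scaling at $(t_k,a_k)$:

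(a) $|U|\le1$ on $[-1,0)$, and the planned input satisfies $|U|\le C$ on $[0,\infty)$;

(b) $\hat Z_1,\dots,\hat Z_n$ are bounded by $C$ on $[0,n\theta]$ and vanish afterwards;

(c) $\|\hat Z_1\|_{L^2[0,\infty)}\le1/2$.

**Proof.** Assume that $|U|\le1$ on $[-1,0)$. This is true for $k=1$, because $u=0$ before $t_1$.

Write $\hat Z_1$ as in (20). Its polynomial part is the orthogonal projection onto $\mathcal P_n$ of $Y$ minus the integral term. Since $\|Y\|_-\le1$ by (6), this polynomial has norm at most $2$. Thus $\|\hat Z(0)\|$ is bounded by a constant independent of $\theta$.

Now measure scaled time in units of $\theta\le1$. The initial state of the chain becomes $(\theta^{i-1}\hat Z_i(0))_{i\le n}$, which obeys the same bound, and the steps in (9) have unit length. Hence there is $C_2\ge1$, independent of $\theta$, such that on $[0,\infty)$

$$
|\hat Z_i|\le C_2\theta^{1-i}\quad(i\le n),\qquad |U|\le C_2\theta^{-n}.
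$$

Choose $\theta=\big(4C_2^2(2n)^{2n+1}\big)^{-1}$. Then (b) and the second part of (a) hold. Part (c) follows from $C_2\sqrt{n\theta}\le1/2$.

It remains to pass to $k+1$. If $h_k\ge2\tau_k$, then $u$ is constant in the interior of $W_{k+1}$. Otherwise $W_{k+1}=[t_k,t_{k+1}]$ and $a_{k+1}<2n\theta a_k$. In the new scaling, the oscillation of the input there is at most $2C_2\theta^{-n}(2n\theta)^{n+1/2}=1$. This closes the induction. ∎

**Proof of Lemma 3.1.** Let $x^*$ be any solution of (1) with a constant input $u^*$ on an interval $\Delta$ around $t_k$. Put

$$
\delta^2=\lambda^{-1}\int_\Delta(x_1^*)^2dt,\qquad e=(x-x^*,\,u(t_k^-)-u^*).
$$

By (A1), $e$ satisfies (17). In any scaling, $Y-Z_1$ has $L^2$ norm $\delta$ on the image of $\Delta$. The idea is to regard the ESO as an observer of $e$, with $x_1^*$ acting as measurement noise.

(i) Take $\Delta=[t_{k-1},t_{k+1}]$, scale at $(t_k,a)$ with $a=a_k$, and put $\rho=h_k/a$. It suffices to prove (11) with $\delta^2$ in place of $H/\lambda$, and we may assume $\delta\le1$.

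Then $\|Z_1\|_-\le2$. Lemmas 4.1 and 4.2(a) give

$$
\|Z(0)\|\le C,\qquad\|Y-\bar Z_1\|_-\le\delta+CLa.
$$

On $[-1,0]$, the polynomial $\hat Z_1-\bar Z_1$ is the orthogonal projection of $Y-\bar Z_1$ onto $\mathcal P_n$. Its derivatives at zero form the vector $\hat Z(0)-Z(0)$. Therefore $D=Z-\hat Z$ satisfies $\|D(0)\|\le C(\delta+La)$.

On $[0,\rho]$ the applied and planned inputs agree, so

$$
D'=AD+F,\qquad |F_i|\le\sum_{j\le i}(La)^{i-j+1}\big(|D_j|+|\hat Z_j|\big)\quad(i\le n).
$$

Lemma 4.2(b) and Gronwall's inequality give $\|D\|\le C(\delta+La)$ on $[0,\min\{1,\rho\}]$.

If $\rho>1$, the terms $\hat Z_j$ vanish on $[1,\rho]$. Since $La\rho=Lh_k\le1$, the function $\Gamma=\sum_{i=1}^{n+1}\rho^{i-1}|D_i|$ satisfies $\Gamma'\le(n+1)\Gamma/\rho$ almost everywhere on that interval. In both cases,

$$
|D_1|\le C(1+\rho)^n(\delta+La)\quad\text{on }[0,\rho].
$$

Now write $Y=\hat Z_1+D_1+(Y-Z_1)$. By (6) and Lemma 4.2(c),

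$$
1=\|Y\|_{L^2[0,\rho]}\le\tfrac12+C(1+\rho)^{n+1/2}(\delta+La).
$$

As $\rho\le2h_k/h_{k-1}$ and $a\le h_{k-1}$, this proves (i).

(ii) Let $K\ge1$ be a constant chosen below. Put $C_1=2K+1$, and require $c_1\le\min\{1/4,c_0/C_1\}$.

Suppose first that $Kh_k\le a_k$. Take $\Delta=[t_k-Kh_k,t_{k+1}]$ and scale at $(t_k,Kh_k)$. Reducing the scale only reduces the scaled input. Hence $|U|\le1$ on $[-1,0)$ and $|U|\le C$ on $[0,1/K)$. Also $\|Y\|_-\le1$.

If $\delta\le1/2$, Lemma 4.1 and Gronwall's inequality give $|Z_1|\le C$ on $[0,1/K]$, with $C$ independent of $K$. Then

$$
1=\|Y\|_{L^2[0,1/K]}\le CK^{-1/2}+\tfrac12.
$$

Fix $K$ so large that this is false. It follows that $H(\Delta)\ge\lambda/4$.

Suppose instead that $Kh_k>a_k$. Then $h_{k-1}<2Kh_k$, so $\Delta=[t_{k-1},t_{k+1}]$ has length at most $C_1h_k$. Part (i) applies and gives

$$
3^{-(2n+1)}\le C\big(H(\Delta)/\lambda+4K^2c_1^2\big).
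$$

A sufficiently small $c_1$ yields $H(\Delta)\ge c_1\lambda$. ∎

**Proof of Theorem 3.1.**

*Step 1: exclusion of Zeno behavior.* Let $\Delta=[s,s+h]\subset[0,T]$ with $Lh\le1$, and consider a solution of (1) with zero input. Gronwall's inequality applied to $\sum_ih^{i-1}|x_i|$ gives

$$
\sup_\Delta|x_1|\le C\sum_{i=1}^nh^{i-1}\Big(|x_i(s)|+\int_\Delta|f_i(t,0)|\,dt\Big).
$$

Taking $x(s)=0$ shows that

$$
H(\Delta)\le C\lambda\Theta^2h/T.\tag{21}
$$

Taking $s=0$ and the actual initial state shows that, if $t_1\le T$, then either $Lh_0>1$ or $\lambda\le C\lambda\Theta^2h_0/T$. Since $LT\le\Theta$, both cases give $h_0\ge cT\Theta^{-2}$.

For $k\ge1$ with $t_{k+1}\le T$, Lemma 3.1(ii) and (21) leave three possibilities:

$$
h_k\ge2h_{k-1},\qquad Lh_k>c_1,\qquad\text{or}\qquad c_1\lambda\le C\lambda\Theta^2h_k/T.
$$

By induction, $h_k\ge cT\Theta^{-2}$. There are therefore finitely many executions in every bounded interval. Between switches, (1) is globally Lipschitz, so the solution is unique and global.

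*Step 2: comparison with a competitor.* Fix any input $u^*$, with cost $\mathcal J=\mathcal J_T(u^*)\ge\lambda$ and measure $\nu$ as in (5). For $1\le k<S_T$, put

$$
\delta_k=\lambda^{-1}\nu\big((t_{k-1},t_{k+1})\big).
$$

Then $\sum_k\delta_k\le2\mathcal J/\lambda$. By (5), $H([t_{k-1},t_{k+1}])\le\lambda\delta_k$ whenever $\delta_k<1$.

Call $k$ *regular* if $\delta_k\le c_2$ and $L(h_{k-1}+h_k)\le c_2$. Choose $c_2<c_0$ so small that (11) forces $h_k\ge2h_{k-1}$ for every regular $k$. At most $2(\mathcal J/\lambda+LT)/c_2$ indices are not regular. Hence the regular indices form at most $C(\mathcal J/\lambda+LT)$ runs of consecutive integers.

Let $\gamma=\sqrt{\ln\Theta}$, and count the regular indices in three groups.

1. Those with $\delta_k>1/\gamma$ number at most $2\gamma\mathcal J/\lambda$ in total.
2. Those with $Lh_{k-1}>1/\gamma$ number at most $1+\log_2\gamma$ per run, because $Lh_{k-1}$ at least doubles along a run and never exceeds $1$.
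3. For each remaining index, (11) gives $(1+h_k/h_{k-1})^{2n+1}\ge c\gamma$. Together with $h_k/h_{k-1}\ge2$, this implies $\ln(h_k/h_{k-1})\ge c\ln\gamma$. By Step 1, the positive numbers $\ln(h_k/h_{k-1})$ sum to at most $\ln(C\Theta^2)$ over a run. So there are at most $C\ln\Theta/\ln\gamma$ such indices per run.

Since $\gamma\le C\ln\Theta/\ln\ln\Theta$, these counts give

$$
S_T+1\le C\frac{\ln\Theta}{\ln\ln\Theta}\Big(\frac{\mathcal J}{\lambda}+LT\Big).
$$

Apply (10) and take the infimum over $u^*$. ∎

**Proof of Theorem 3.2.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For an integer $m\ge2$, put $s_j=(2m)^{j-m-1}/Q$ for $1\le j\le m+1$. For $j\le m$, put

$$
b_j=\sqrt\lambda\,s_{j+1}^{-n-1/2},\qquad \varphi_j(t)=b_jt^n\chi(t/s_j).
$$

With independent uniform signs $\eta_{qj}$, define

$$
d(t)=\sum_{q=0}^{Q-1}\sum_{j=1}^m\eta_{qj}\,\varphi_j^{(n)}(t-q/Q).
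$$

Since $|\varphi_j^{(n)}|\le Cb_j$ and $Q^{n+3/2}\le\lambda^{-1/4}$,

$$
|d|\le C\lambda^{1/4}m(2m)^{m(n+1/2)}.
$$

For small $\lambda$, this is at most $1$ if $m=\lfloor c\ln(1/\lambda)/\ln\ln(1/\lambda)\rfloor$ with a suitable $c$.

The clairvoyant controller changes its input by $-n!\sum_j\eta_{qj}b_j$ at each time $q/Q$. On the $q$th block, in the local time $s=t-q/Q\in[0,1/Q]$, its output is

$$
-\sum_{j=1}^m\eta_{qj}b_js^n\big(1-\chi(s/s_j)\big).
$$

Earlier blocks contribute nothing, because $2s_m\le1/Q$. Each summand has $L^2$ norm at most $b_j(2s_j)^{n+1/2}\le\sqrt\lambda/m$. Hence $J_1^*\le2Q\lambda$ for every choice of signs.

Now consider a causal controller on the interval $q/Q+(s_j,s_{j+1})$. Fix its seed and all signs except $\eta_{qj}$. The two resulting disturbances agree up to and including the left endpoint, and so do the two inputs.

If either input switches in the interval, it pays $\lambda$. Otherwise the inputs agree throughout the interval, and the outputs $y_\pm$ differ by $2\varphi_j(t-q/Q)$. Since $2s_j\le s_{j+1}/2$,

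$$
\int(y_+^2+y_-^2)\,dt\ge2b_j^2\int_{s_{j+1}/2}^{s_{j+1}}s^{2n}ds\ge\frac{\lambda}{2n+1}.
$$

The expected cost on each of these $Qm$ disjoint intervals is therefore at least $\lambda/(4n+2)$. Some fixed choice of signs has expected cost at least $Qm\lambda/(4n+2)$. ∎

Two more lemmas are needed for the stochastic results. Fix $T>0$ and $\bar\ell>0$ with $L\bar\ell\le1$. For $t\in[0,T]$, define

$$
\Delta_{t,s}=[t-s,t+s]\cap[0,T],\qquad \ell(t)=\sup\{s\in(0,\bar\ell\,]:H(\Delta_{t,s})<c_1\lambda\}.
$$

The function $\ell$ is positive by (21). It is 1-Lipschitz because $H$ is monotone.

**Lemma 4.3.** Under (A1), there is a constant $C_3$ such that

$$
\min\{\ell(t),t\}\le C_3h_k\quad\text{whenever }t\in[t_k,t_{k+1}]\subset[0,T].\tag{22}
$$

Moreover,

$$
J_T\le C\lambda\Big(\ln\Theta+\frac T{\bar\ell}+\int_0^T\!\!\int_0^{\bar\ell}\mathbb I\{H(\Delta_{t,s})\ge c_1\lambda\}\,\frac{ds}{s^2}\,dt\Big).\tag{23}
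$$

**Proof.** Let $t_{k+1}\le T$. Let $j\le k$ be the last index such that $j=0$ or $h_j<2h_{j-1}$. The lengths at least double at each step from $j$ to $k$, so $h_j\le h_k$ and $t_{k+1}-t_j\le2h_k$.

If $j=0$, then $t_{k+1}\le2h_k$, which gives (22). Also $2^k\le h_k/h_0\le C\Theta^2$, so there are at most $C\ln\Theta$ such indices $k$.

If $j\ge1$, then either $Lh_j>c_1$, in which case $\ell(t_j)\le h_j/c_1$, or Lemma 3.1(ii) gives $\ell(t_j)\le C_1h_j$. By the Lipschitz property, $\ell\le Ch_k$ on $[t_k,t_{k+1}]$. This gives (22) and $\int_{t_k}^{t_{k+1}}dt/\ell\ge c$.

Consequently $S_T\le C\ln\Theta+C\int_0^Tdt/\ell$. Now (23) follows from (10) and the identity

$$
\frac1{\ell(t)}=\frac1{\bar\ell}+\int_0^{\bar\ell}\mathbb I\{\ell(t)<s\}\,\frac{ds}{s^2}.\qquad∎
$$

For a matched disturbance, let $H_0(\Delta)$ be the holding error of the chain $y^{(n)}=d+u$. It is the squared $L^2(\Delta)$ distance from an $n$-fold integral of $d$ to $\mathcal P_n$. With $\bar d$ the mean of $d$ over $\Delta$, put

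$$
R(\Delta)=|\Delta|^n\|d-\bar d\|_{L^2(\Delta)}.
$$

**Lemma 4.4.** Suppose that (A1) holds, the disturbance is matched, $d\in L^2(\Delta)$, and $L|\Delta|\le c_0$. Then $H_0(\Delta)^{1/2}\le CR(\Delta)$ and

$$
\big|H(\Delta)^{1/2}-H_0(\Delta)^{1/2}\big|\le CL|\Delta|\,R(\Delta).\tag{24}
$$

**Proof.** A solution $x^*$ with constant input $u^*$ satisfies (17) with $e=(x^*,u^*+\bar d)$ and $v=d-\bar d$. Scale $\Delta$ to $[-1,0]$, so that $\|U\|_-=R/\sqrt\lambda$.

The numbers $\sqrt{H/\lambda}$ and $\sqrt{H_0/\lambda}$ are the infima of $\|Z_1\|_-$ and $\|\bar Z_1\|_-$ over $Z(0)\in\mathbb R^{n+1}$. Taking $Z(0)=0$ bounds both by $C\|U\|_-$. The first estimate in (19) also holds for $\bar Z$, so both infima can be restricted to $\|Z(0)\|\le C\|U\|_-$. The second estimate then gives (24). ∎

**Proof of Theorem 3.3.** Let $|\Delta|=h$, and let $\beta(s)$ be the squared distance in complex $L^2[0,1]$ from $t\mapsto e^{\mathrm ist}$ to $\mathcal P_n$. The spectral representation of $d$ gives

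$$
\mathbb EH_0(\Delta)=h\int_{\xi\ne0}\xi^{-2n}\beta(h\xi)\,\mu(d\xi).
$$

The function $\beta$ is continuous and is positive for $s\ne0$. By Taylor's formula, $\beta(s)/s^{2n+2}$ has a positive limit at zero. By the Riemann–Lebesgue lemma, $\beta(s)\to1$ as $|s|\to\infty$. Hence $\beta(s)$ is comparable to $s^{2n+2}(1+s^2)^{-n-1}$, and

$$
c\,hV(1/h)\le\mathbb EH_0(\Delta)\le C\,hV(1/h).
$$

Both $H_0$ and $R^2$ have the form $\int_\Delta X(t)^2dt$, where each $X(t)$ is a mean square limit of linear combinations of increments of $d$. The moment bound in (A2) passes to these limits by Fatou's lemma. Minkowski's inequality then gives

$$
\mathbb EH_0^2\le\kappa(\mathbb EH_0)^2,\qquad \mathbb ER^4\le\kappa(\mathbb ER^2)^2.
$$

Mean square continuity implies $h^2\mathbb ER^2=o(h^{2n+3})$ as $h\to0$, at a rate determined by $\mu$. On the other hand, $hV(1/h)\ge h^{2n+3}V(1)$ for $h\le1$. Thus there is $h_*=h_*(n,L,\mu)>0$ such that, for $h\le h_*$, Lemma 4.4 applies and the right side of (24) has second moment at most $\mathbb EH_0/4$. For these $h$,

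$$
\mathbb EH(\Delta)\ge c\,hV(1/h),\qquad \mathbb EH(\Delta)^2\le C\kappa\,\big(hV(1/h)\big)^2.\tag{25}
$$

If $L=0$, then $H=H_0$ and we take $h_*=\infty$. Choose $\lambda_*$ so that $1/r_\lambda\le h_*$ for $\lambda<\lambda_*$.

For the lower bound, take $h=1/r_\lambda$, so that $hV(1/h)=\lambda$. By (25) and the Paley–Zygmund inequality, $\mathbb E\min\{\lambda,H(\Delta)\}\ge c\lambda/\kappa$. Summing (5) over consecutive intervals gives $\mathbb EJ_T^*\ge c\lambda\lfloor Tr_\lambda\rfloor/\kappa$.

For the upper bound, take $\bar\ell=1/(2\sqrt\kappa\,r_\lambda)$. If $h\le2\bar\ell$, then $V(1/h)\le\lambda r_\lambda$. By (25) and Markov's inequality,

$$
\mathbb P\{H(\Delta_{t,s})\ge c_1\lambda\}\le C\kappa r_\lambda^2s^2\qquad(s\le\bar\ell).
$$

Hence (23) gives $\mathbb EJ_T\le C\lambda(\mathbb E\ln\Theta+\sqrt\kappa\,r_\lambda T)$. Finally, $\mathbb E\ln\Theta\le\ln\mathbb E\Theta=O(\ln T)$ as $T\to\infty$. ∎

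**Proof of Theorem 3.4.** On $\Delta=[t,t+h]\subset[0,T]$, write

$$
d(s)=d(t)+\sigma(t)(B(s)-B(t))+\varrho(s).
$$

Assumption (A3), the Itô isometry and dominated convergence give $\sup_{s\in\Delta}\mathbb E\varrho(s)^2=o(h)$, uniformly in $t$. Also $\mathbb ER(\Delta)^2\le Mh^{2n+2}$. Since $H_0^{1/2}$ is a seminorm in $d$, Lemma 4.4 and Brownian scaling yield

$$
H([t,t+h])^{1/2}=h^{n+1}\big(|\sigma(t)|\,\zeta_{t,h}+\epsilon_{t,h}\big),\qquad \lim_{h\to0}\sup_t\mathbb E\epsilon_{t,h}^2=0.\tag{26}
$$

Here $\zeta_{t,h}$ is independent of the past up to time $t$. It has the law of $\zeta$, the $L^2[0,1]$ distance from $n$-fold integrated Brownian motion to $\mathcal P_n$. In particular, $\zeta>0$ almost surely and $\mathbb E\zeta^2<\infty$. Lemma 4.4 also gives

$$
\mathbb EH(\Delta)\le M|\Delta|^{2n+2}\quad\text{when }L|\Delta|\le c_0.\tag{27}
$$

*Upper bound in (i).* Fix $\bar\ell$ with $2L\bar\ell\le c_0$, and recall that $\lambda=r^{-(2n+2)}$. A change of variables in (23) gives

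$$
\frac{\mathbb EJ_T}{\lambda r}\le o(1)+C\int_0^T\!\!\int_0^{r\bar\ell}\mathbb P\{H(\Delta_{t,s/r})\ge c_1\lambda\}\,\frac{ds}{s^2}\,dt.
$$

By (27), the integrand is dominated by the integrable function $\min\{1,Ms^{2n+2}\}s^{-2}$.

For fixed $t\in(0,T)$ and $s>0$, (26) shows that $H(\Delta_{t,s/r})/\lambda$ converges in law to $(2sX_t)^{2n+2}$. Here $X_t=(|\sigma(t)|\zeta)^{1/(n+1)}$, with $\zeta$ independent of $\sigma(t)$. The portmanteau theorem and the reverse Fatou lemma give

$$
\limsup_{\lambda\to0}\frac{\mathbb EJ_T}{\lambda r}\le C\int_0^T\!\!\int_0^\infty\mathbb P\{sX_t\ge c\}\,\frac{ds}{s^2}\,dt\le C\int_0^T\mathbb EX_t\,dt\le C\Sigma.
$$

*Lower bound in (i).* Put $q(t)=|\sigma(t)|^{1/(n+1)}$ and fix an integer $m$. For $|j|\le m$, let

$$
\mathcal T_j=\{t\in[0,T]:2^j\le q(t)<2^{j+1}\},\qquad s_j=2^{-j}/r.
$$

Define

$$
\Xi=\sum_{|j|\le m}\frac1{s_j}\int_0^{T-s_j}\mathbb I\{t\in\mathcal T_j\}\min\{\lambda,H([t,t+s_j])\}\,dt.
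$$

With probability tending to one, $q$ oscillates by less than $2^{-m}$ on every subinterval of $[0,T]$ of length $2^m/r$. On that event, each such subinterval meets at most two of the sets $\mathcal T_j$. For any input, (5) and Fubini's theorem then give

$$
\Xi\le\int_{(0,T)}\sum_{|j|\le m}\frac{|\mathcal T_j\cap(s-s_j,s)|}{s_j}\,\nu(ds)\le2\mathcal J_T(u).
$$

Since always $\Xi\le2^{m+1}T\lambda r$, it follows that $2\mathbb EJ_T^*\ge\mathbb E\Xi-o(\lambda r)$.

For $t\in\mathcal T_j$ we have $s_j^{n+1}|\sigma(t)|\ge\sqrt\lambda$. Therefore (26) gives

$$
\liminf_{\lambda\to0}\frac{\mathbb E\Xi}{\lambda r}\ge\mathbb E\min\{1,\zeta^2\}\sum_{|j|\le m}2^j\,\mathbb E|\mathcal T_j|.
$$

As $m\to\infty$, the sum tends to a limit of at least $\Sigma/2$. This proves (i).

*Part (ii).* Take $\bar\ell=1/r$, with $\lambda$ so small that $2L/r\le c_0$. Fix $t\in[1/r,T]$, so that $\ell(t)\le t$, and put $a=\ell(t)/(2C_3+2)$.

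Suppose that $[t-a,t]$ meets $[t_k,t_k+\tau_k]$ for some $k\ge1$. Then $0\le t-t_k\le a+a_k$. The left side of (22) is 1-Lipschitz, and at $t_k$ it is at most $C_3h_{k-1}\le2C_3a_k$. Hence $\ell(t)\le(2C_3+1)a_k+a$, which gives $a\le a_k\le h_{k-1}$.

It follows that $[t-a,t]$ is covered by at most two consecutive inter-execution intervals, so $\int_{t-a}^ty^2ds\le2\lambda$. By Lemma 4.2(a), the input has at most $2n+2$ jumps there, each of size at most $C\sqrt\lambda\,a^{-n-1/2}$.

Apply Lemma 4.1, scaled at $(t,a)$, to $e=(x,u(t^-)+d(t))$ and $v=u-u(t^-)+d-d(t)$. This gives

$$
|x_i(t)|\le C\sqrt\lambda\,a^{1/2-i}+Ca^{n+1-i}\sup_{s\in[t-1/r,t]}|d(s)-d(t)|.
$$

By (27), $\mathbb P\{\ell(t)<s/r\}\le Ms^{2n+2}$ for $s\le1$. Since $2i-1<2n+2$, we get $\mathbb Ea^{1-2i}\le Mr^{2i-1}$. Also $a\le1/r$, and by Doob's inequality the supremum has second moment at most $M/r$. Part (ii) follows.

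*Part (iii).* We may assume that $\Sigma_2=\mathbb E\int_0^T|\sigma|^2dt>0$. Sum the second moments in (26) over the full periods in $[0,T]$. There is $h_*>0$, independent of $\lambda$, such that for $h\le h_*$,

$$
\mathbb EJ_T^{\rm per}(h)\ge\lambda T/h+c\,h^{2n+1}\Sigma_2\ge c\,\lambda rT(\Sigma_2/T)^{1/(2n+2)}.
$$

By (26), there are also two adjacent intervals of total length less than $h_*$, each with $\mathbb EH>0$. For $h>h_*$, one of them has no multiple of $h$ in its interior. So $\mathbb EJ_T^{\rm per}(h)$ is bounded below by a positive number independent of $h$ and $\lambda$. Since $\lambda r\to0$, part (iii) follows. ∎

**Remark 4.1.** The sensor packets can be quantized. The coefficients of $Y$ in an orthonormal basis of $\mathcal P_n\subset L^2[-1,0]$ lie in $[-1,1]$. Rounding them toward zero with error at most $\epsilon$ leaves Lemma 4.2 unchanged and adds $C\epsilon^2$ to the right side of (11). For a small $\epsilon$ depending only on $n$, Lemma 3.1(ii) still holds. Theorems 3.3 and 3.4 use only that part of the lemma, so they hold with a number of bits per sensor packet that depends only on $n$.

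## 5. Illustrative examples

The examples below are analytical. The first is the second-order system simulated in [6]:

$$
\begin{cases}
\dot x_1=x_2+\sin x_1,\\
\dot x_2=x_1+2x_2+\sin t+\cos(x_1+x_2)+\sin(x_1+x_2)+w_1^3+w_2+u.
\end{cases}
$$

Here $w_1=2\sin\vartheta$ with $\vartheta=t+B_1(t)$, and $dw_2=-1.5\,w_2\,dt+1.5\sqrt3\,dB_2$. Assumptions (A1) and (A3) hold with

$$
d=1+\sin t+8\sin^3\vartheta+w_2,\qquad |\sigma|^2=576\sin^4\vartheta\cos^2\vartheta+27/4.
$$

Hence $1.37\,T\le\Sigma\le2.13\,T$. By Theorem 3.4, the clairvoyant controller and the scheme (6)–(9) both have expected cost of order $\lambda^{5/6}T$ as $\lambda\to0$.

With $r=\lambda^{-1/6}$, the scheme achieves $\mathbb Ex_1^2=O(r^{-5})$ and $\mathbb Ex_2^2=O(r^{-3})$ on $[1/r,T]$, using $O(r)$ expected transmissions per unit time. For observer gain $r$, the guarantee in [6] is $\mathbb E\|x\|^2=O(r^{-1})$, with transmission rates bounded by $O(r^{11/2})$ and $O(r^3)$.

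For the second example, take any plant satisfying (A1) with a matched stationary Gaussian disturbance as in (A2). If its spectral density is comparable to $|\xi|^{-1-2p}$ at high frequency, with $0<p<1$, then $V(r)$ is of order $r^{-2n-2p}$. By Theorem 3.3, the optimal average cost is of order $\lambda^{(2n+2p)/(2n+2p+1)}$. If instead $\int\xi^2\mu(d\xi)<\infty$, it is of order $\lambda^{(2n+2)/(2n+3)}$. The scheme attains each of these orders without knowing the spectrum.

## 6. Concluding remarks

For lower triangular, globally Lipschitz systems, an event-triggered ADRC that knows only the order of the plant has been compared with the best piecewise constant input chosen in hindsight. Its worst-case loss has order $\ln(1/\lambda)/\ln\ln(1/\lambda)$, and causality alone forces a loss of this order. For the stationary and Itô disturbances of Theorems 3.3 and 3.4, and small $\lambda$, knowledge of the model and of the entire future improves the expected cost by at most a constant factor. In the Itô case this requires $\Sigma>0$.

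The constants have not been optimized. The analysis assumes a known input gain, unconstrained inputs and channels without delay, and its lower bound on inter-execution times depends on the sample path. Finding the best constants, and determining the optimal competitive ratio under delays or input saturation, remain open.
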